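# Sharp limits on Bayesian double shrinkage for means in $k$-sample problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of $k$ normal mean vectors of dimension $p\ge3$ when the scale is unknown and has $n$ residual degrees of freedom. Imai, Kubokawa and Ghosh proposed a hierarchical Bayes estimator HB1, which shrinks toward the pooled mean, and an estimator HB2, which also shrinks the pooled mean. They left open whether HB2 dominates HB1. We show that there is a sharp threshold. For the invariant loss, large $n$ and fixed, matched hyperparameters inside the minimax range, dominance holds when $p(k-1)/n^{3/2}$ stays below an explicit constant and fails when it stays above it. For fixed $n$ and under mild conditions, every fixed non-uniform prior on the standardized pooled mean that is conditionally independent of the contrasts gives an excess risk of order $k$. The obstruction disappears under the nested prior which those authors set aside as difficult. Under their minimaxity conditions and two lower bounds on the hyperparameters, its Bayes estimator dominates HB1 in finite samples and for all loss weights. A subfamily of these estimators is admissible.

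## 1. Introduction

Let $X_1,\dots,X_k$ and $S$ be independent, with

$$
X_i\sim\mathcal N_p(\mu_i,\sigma^2V_i),\qquad S/\sigma^2\sim\chi^2_n. \tag{1}
$$

The means and $\sigma^2$ are unknown, and an estimator $\delta=(\delta_1,\dots,\delta_k)$ of $\mu=(\mu_1,\dots,\mu_k)$ is judged by the loss

$$
\sigma^{-2}\sum_{i=1}^k\|\delta_i-\mu_i\|^2_{Q_i},\qquad \|u\|_Q^2=u^\top Qu. \tag{2}
$$

The matrices $V_i$ and $Q_i$ are known and positive definite. We call the case $Q_i=V_i^{-1}$ the invariant loss. Samples of sizes $n_1,\dots,n_k$ lead to (1) with $n=p\sum_i(n_i-1)$. Thus $n\ge pk$ when every population is replicated, while $k$ can far exceed $n$ when only a few are.

When $\mathcal H_0:\mu_1=\dots=\mu_k$ is thought to hold approximately, one can shrink the $X_i$ toward a pooled mean and then shrink the pooled mean toward zero. Following Perron [13], Imai, Kubokawa and Ghosh [8], henceforth IKG, proved that adding the second step lowers the risk for every $k$ and $n$. They also derived a Bayes estimator HB1 with the first step and a Bayes estimator HB2 with both steps, and gave conditions for the minimaxity of each.

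Two questions remained. HB2 outperformed HB1 in their simulations, but they could not prove dominance. Moreover, HB2 comes from a modified prior. The natural hierarchical model orders the two shrinkage factors, and they removed this constraint because it made minimaxity hard to establish.

For known variance, the admissibility of hierarchical priors is treated in [1, 2], and improvements on block-wise shrinkage in [6]. Matsuda, Komaki and Strawderman [12] showed that an extra shrinkage factor in the prior lowers the risk asymptotically at fixed parameter values, again with known variance. For unknown scale and a single shrinkage factor, admissible minimax estimators were obtained by Maruyama and Strawderman [10, 11]. These results do not rank HB1 and HB2. The difficulty is that a prior on the pooled mean changes the posterior of $\sigma^2$, by the mechanism behind the variance estimator of Brewster and Zidek [4], and thereby changes the estimates of all $p(k-1)$ contrasts.

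In Section 2, we show that this side effect overtakes the gain from the second shrinkage at $p(k-1)\sim\tau_*n^{3/2}$, and we identify $\tau_*$. We then give a lower bound for general conditionally independent priors. In Section 3, we show that restoring the order constraint gives dominance with no upper limit on $k$, and we obtain admissible improvements on HB1. Examples are given in Section 4 and proofs in Section 5.

## 2. Double shrinkage under independent priors

### 2.1. The two Bayes estimators

Throughout, $p\ge3$, $k\ge2$, $d=p(k-1)$ and $\eta=1/\sigma^2$. We multiply the loss by a constant so that the smallest eigenvalue among the $V_iQ_i$ is one. Put $M_i=V_i^{-1}Q_i^{-1}V_i^{-1}$, $M=\sum_iM_i$ and

$$
\hat\nu=M^{-1}\sum_iM_iX_i,\qquad F=\frac1S\sum_i\|X_i-\hat\nu\|^2_{M_i},\qquad G=\frac1S\|\hat\nu\|_M^2 .
$$

The hierarchical model of IKG is

$$
\mu_i\mid\nu\sim\mathcal N_p\{\nu,(V_iQ_iV_i/\lambda-V_i)/\eta\},\qquad
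\nu\sim\mathcal N_p\{0,(1/\xi-1/\lambda)M^{-1}/\eta\}, \tag{3}
$$

where the $\mu_i$ are conditionally independent and $0<\xi<\lambda<1$. It leads to estimators of the form

$$
\hat\mu_i=X_i-Q_i^{-1}V_i^{-1}\{\hat\lambda(X_i-\hat\nu)+\hat\xi\hat\nu\}. \tag{4}
$$

For constants $a$, $b$ and $c$, write

$$
\alpha=d/2+a,\qquad\beta=p/2+b,\qquad\gamma=n/2-a-c,\qquad\kappa=(n+2)/(2\gamma).
$$

We always assume that $a\ge-1$, $\beta>0$ and $\gamma>0$.

The estimator HB1 uses the uniform prior for $\nu$ and the hyperprior $\lambda^{a-1}\eta^{-c-1}$. It is (4) with $\hat\xi=0$ and $\hat\lambda=\lambda_1$, the mean of the density proportional to

$$
\lambda^{\alpha-1}(1+\lambda F)^{-\alpha-\gamma-1},\qquad0<\lambda<1. \tag{5}
$$

IKG obtain it as the posterior mean under $\eta^{-c}$. Because (2) contains the factor $\eta$, it is generalized Bayes for $\eta^{-c-1}$.

For the rest of this section the loss is invariant. An orthogonal transformation of $(V_i^{-1/2}X_i)_{i\le k}$ gives independent vectors

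$$
x\sim\mathcal N_d(\theta,\sigma^2I),\qquad y\sim\mathcal N_p(\zeta,\sigma^2I),
$$

with $F=\|x\|^2/S$ and $G=\|y\|^2/S$. The hypothesis $\mathcal H_0$ becomes $\theta=0$, and (4) becomes $((1-\hat\lambda)x,(1-\hat\xi)y)$. Under (3), $\theta$ and $\zeta$ are independent centered normal vectors with variances $(1/\lambda-1)/\eta$ and $(1/\xi-1)/\eta$. This description makes sense for all $(\lambda,\xi)\in(0,1)^2$.

The estimator HB2 uses the hyperprior $\lambda^{a-1}\xi^{b-1}\eta^{-c'-1}$ on this square, where $a+b+c'<n/2$. We take the version with no truncation of $\eta$, which IKG use in practice. Let $R_1$ and $R_2$ be the risks of HB1 and HB2.

**Proposition 1.** *Suppose that $a+c\ge-1$. If $R_2\le R_1$ everywhere, then $c'=c-b$.*

We therefore match the hyperparameters by taking $c'=c-b$ from now on. Then HB2 is (4) with $(\hat\lambda,\hat\xi)=(\lambda_2,\xi_2)$, the mean of the density on $(0,1)^2$ proportional to

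$$
\lambda^{\alpha-1}\xi^{\beta-1}(1+\lambda F+\xi G)^{-\alpha-\beta-\gamma-1}. \tag{6}
$$

The minimaxity conditions in Theorem 5 of IKG become

$$
\text{(a)}\ \ \kappa\alpha\le d-2,\qquad\qquad\text{(b)}\ \ \kappa\beta\le p-2. \tag{7}
$$

Condition (7a) is also their condition for HB1.

### 2.2. The threshold for dominance

Let $W$ be the distribution function of the gamma law with shape $\beta$ and unit scale. Define

$$
\ell(v)=\frac{vW'(v)}{W(v)},\qquad\xi_\infty(v)=\frac{\beta-\ell(v)}v,\qquad
g(v)=4\ell(v)+2\{p-2-\beta-\ell(v)\}\xi_\infty(v).
$$

Let $2V_0\sim\chi_p^2$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put

$$
g_0=\mathrm E\,g(V_0),\qquad m_0=\int_{-\infty}^\infty\frac{\varphi(z)^2}{\Phi(z)}\,dz\approx0.903,\qquad
\tau_*=\frac{g_0}{2^{3/2}\,m_0\,\mathrm E\,\ell(V_0)}. \tag{8}
$$

The constant $\tau_*$ depends only on $p$ and $b$.

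**Theorem 1.** *Let the loss be invariant. Fix $p$, $a$, $b$ and $c$ with $0<\beta<p-2$, and put $\tau=p(k-1)/n^{3/2}$.*

*(i) For every $\varepsilon>0$ there is an $n_0$ such that the following holds for all $n\ge n_0$ and $k\ge2$. If $\tau\le\tau_*-\varepsilon$, then $R_2<R_1$ everywhere. If $\tau\ge\tau_*+\varepsilon$, then $R_2>R_1$ at $\mu=0$.*

*(ii) As $n\to\infty$, uniformly in $k$,*

$$
\sup_{\mu,\sigma^2}(R_2-R_1)=g_0\,(\tau/\tau_*-1)_++o(1+\tau).
$$

**Remark 1.** Dominance fails at $\mu=0$, the point toward which HB2 shrinks. The exponent has a simple explanation. Near this point, and for $d\gg n$, the factor $1-\lambda_1$ is of order $n^{-1/2}$. The prior on $\zeta$ increases it by an amount of order $n^{-1}$. Over $d$ contrasts this costs order $dn^{-3/2}$, whereas at most $p$ can be gained on the pooled mean. The proof does not give a numerical value of $n_0$, and it does not decide dominance when $\tau\to\tau_*$.

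### 2.3. Other priors for the pooled mean

The failure for large $k$ is not caused by the power form of the hyperprior. Keep the prior of HB1 for $(\theta,\lambda,\eta)$, and replace the uniform measure for $\zeta$ by a nonzero kernel $\Pi(d\zeta\mid\eta)$ which does not depend on $\theta$, $\lambda$ or $k$. The kernel need not be normalized, so it may also change the prior of $\eta$. Let $w(y,\eta)$ be the density of the convolution of $\Pi(\cdot\mid\eta)$ with $\mathcal N_p(0,I/\eta)$. We assume that

$$
\sup_yw(y,\eta)<\infty\ \ \text{for each }\eta,\qquad
\int_0^\infty\eta^\gamma e^{-t\eta}w(y,\eta)\,d\eta<\infty\ \ \text{for all }t>0\text{ and a.e. }y. \tag{9}
$$

These conditions hold for HB2. A constant $w$ corresponds to HB1.

**Theorem 2.** *Let the loss be invariant, and fix $p$, $n$, $a$ and $c$ with $a+c>-1$. Suppose that $w$ satisfies (9) and is not almost everywhere constant. Let $R_w$ be the risk when $\theta$ is estimated by the resulting generalized Bayes estimator and $\zeta$ by any estimator. Then*

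$$
\liminf_{k\to\infty}\frac1k\sup_{\mu,\sigma^2}(R_w-R_1)>0.
$$

The excess is thus a fixed fraction of the minimax risk $pk$.

## 3. Improvement under the nested prior

We return to general $V_i$ and $Q_i$, and keep the constraint $\xi<\lambda$ in (3). Let HB3 be the generalized Bayes estimator for the hyperprior

$$
\lambda^{a-1}\xi^{b-1}\eta^{b-c-1},\qquad0<\xi<\lambda<1 .
$$

It is (4) with $(\hat\lambda,\hat\xi)=(\lambda_3,\xi_3)$, the mean of (6) restricted to this triangle. Denote its risk by $R_3$.

**Theorem 3.** *Suppose that $a+c\ge-1$ and that (7a) holds.*

*(i) If (7b) holds, then at every parameter value*

$$
R_1-R_3>2(p-2-\kappa\beta)\,\mathrm E\,\xi_3\ge0.
$$

*In particular, HB3 dominates HB1 and is minimax.*

*(ii) If $\alpha>1$ and (7b) fails, then $R_3>R_1$ at some parameter value.*

The condition $\alpha>1$ is automatic when $p(k-1)\ge5$. In that case, under the assumptions of the theorem, the sufficient condition (7b) of IKG for minimaxity of HB2 is necessary and sufficient for HB3 to dominate HB1. The next result identifies choices for which no further uniform improvement is possible.

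**Theorem 4.** *If $b=c>0$ and $a+c>0$, then HB3 is admissible. If (7) also holds, HB3 is an admissible minimax estimator dominating HB1.*

**Remark 2.** The proofs show that $\lambda_2<\lambda_1\le\lambda_3$. The independent prior weakens the pooling, while the nested prior strengthens it.

## 4. Examples

Take $p=4$ and $b=-1$. Then $\ell(v)=v/(e^v-1)$, and termwise integration gives $\mathrm E\,\ell(V_0)=2\sum_{j\ge2}j^{-3}$ and $g_0=2$. Hence $\tau_*\approx1.94$. Suppose that $m$ of the populations are observed twice and the others once, so that $n=4m$. For large $k$, dominance of HB2 over HB1 sets in at $m\approx0.41\,k^{2/3}$. In fully replicated designs $\tau\le n^{-1/2}$, so dominance holds for all large $n$.

The simulation of IKG has $p=k=5$, $n=20$ and $a=b=c=c'=0.1$. By Proposition 1, the version of HB2 used there does not dominate HB1. With the same $a$, $b$ and $c$, we have $\kappa\alpha\approx11.3<18$ and $\kappa\beta\approx2.92<3$. Hence HB3 is admissible and dominates the version of HB1 in that simulation.

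## 5. Proofs

### 5.1. Preliminaries

We write $\mathrm E$ for unconditional expectations. We write $P_j$ and $\mathrm E_j$ for the posterior of HB$j$, weighted by $\eta$. Put $C=\eta S/2$. Under $P_2$ and $P_3$, the density of $(\lambda,\xi,C)$ is proportional to

$$
\lambda^{\alpha-1}\xi^{\beta-1}C^{\alpha+\beta+\gamma}e^{-C(1+\lambda F+\xi G)}. \tag{10}
$$

Set $A=\lambda FC$ and $B=\xi GC$. The three posteriors are then obtained by taking independent gamma variables $A,B,C$ with shapes $\alpha,\beta,\gamma+1$ and conditioning, respectively, on

$$
\{A<FC\},\qquad\{A<FC,\ B<GC\},\qquad\{B/G<A/F<C\}. \tag{11}
$$

The density of $(A/C,B/C)$ is totally positive of order two. Hence $G\xi_2=\mathrm E_2(B/C)$ is nondecreasing in $F$ and $G$ and is at most $\beta/\gamma$, as IKG also showed.

Let $f_j$ be the density of $\lambda$ at $1$ under $P_j$, and put $\rho_j=(1+F)f_j$.

**Lemma 1.** *(i) We have $\alpha=\gamma F\lambda_1+\rho_1$ and $\mathrm E_1C=\gamma+1+f_1$. The function $\rho_1(F)$ decreases to zero.*

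*(ii) We have $f_1\le(\alpha-\gamma F)_+/(1+F)+\{\gamma F/(1+F)\}^{1/2}$.*

*(iii) The difference $\Delta=\lambda_1-\lambda_2$ satisfies*

$$
\gamma\Delta=\mathrm E_2\Big[\lambda\,\ell(GC)\Big\{1-\frac{\rho_1(F)}{\rho_1(\lambda F)}\Big\}\Big]. \tag{12}
$$

*Moreover $0<\gamma\Delta/\lambda_1\le\bar\ell(G)\le\beta$, where $\bar\ell(t)=\mathrm E\,\ell(tC_0)$ and $C_0$ is gamma with shape $\gamma$.*

*Proof.* Let $q(t)\propto t^{\alpha-1}(1+t)^{-\alpha-\gamma-1}$ and $H$ be the density and distribution function of $A/C$. Then $f_1=Fq(F)/H(F)$, and $\phi(F)=F\lambda_1=\mathrm E(A/C\mid A/C<F)$ increases to $\alpha/\gamma$. Integrating $\{t(1+t)q(t)\}'=(\alpha-\gamma t)q(t)$ over $(0,F)$ gives $\rho_1=\alpha-\gamma\phi$. Integration by parts in $C$ gives $\mathrm E_1C=\gamma+1+FH'(F)/H(F)$. This proves (i).

By monotone likelihood ratio in (5), $\lambda_1$ decreases in $F$. Hence $f_1(1-\lambda_1)=\phi'(F)\le\lambda_1\le1$. By (i),

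$$
(1+F)f_1=\alpha-\gamma F+\gamma F(1-\lambda_1)\le(\alpha-\gamma F)_++\gamma F/f_1 .
$$

Solving this quadratic inequality gives (ii).

Under $P_2$, the variable $t=A/C$ has density proportional to $q(t)\bar W(t)$ on $(0,F)$, where $\bar W(t)=\mathrm E\{W(GC)\mid t\}$. Since $C=(A+C)/(1+t)$ and $A+C$ is independent of $t$,

$$
-\bar W'(t)=\mathrm E\{\ell(GC)W(GC)\mid t\}/(1+t).
$$

The function $\gamma\{\phi(F)-t\}q(t)$ has the antiderivative

$$
H(t)\{\rho_1(t)-\rho_1(F)\}=t(1+t)q(t)\{1-\rho_1(F)/\rho_1(t)\},
$$

which vanishes at $0$ and $F$. Integration by parts against $\bar W$ gives (12). The factor in braces in (12) lies in $(0,1)$. Also,

$$
\frac1{\ell(v)}=\int_0^1s^{\beta-1}e^{(1-s)v}\,ds,\qquad
\frac{\xi_\infty(v)}{\ell(v)}=\int_0^1s^{\beta}e^{(1-s)v}\,ds, \tag{13}
$$

so $\ell$ decreases from $\beta$. When $P_2$ is reweighted by $\lambda=A/(FC)$, the density of $C$ is that of $C_0$ times an increasing function. Therefore $\mathrm E_2\{\lambda\ell(GC)\}\le\lambda_2\bar\ell(G)\le\lambda_1\bar\ell(G)$. $\square$

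We use the unbiased risk estimator in Theorem 4 of IKG, where the isolated term $4\phi_G$ should read $4\psi_G$. With $\mathcal D=F\partial_F+G\partial_G$, it states that the risk of (4) minus the risk of $X$ is $\mathrm E\,U$, where

$$
\begin{aligned}
U={}&-2d\hat\lambda-2p\hat\xi+(n-2)(F\hat\lambda^2+G\hat\xi^2)\\
&-4F(\partial_F\hat\lambda+\hat\lambda\,\mathcal D\hat\lambda)-4G(\partial_G\hat\xi+\hat\xi\,\mathcal D\hat\xi).
\end{aligned} \tag{14}
$$

The underlying Stein and chi-square identities apply here, since our factors are smooth and they and their images under $F\partial_F$ and $G\partial_G$ are bounded. Let $U_j$ denote (14) for HB$j$. Put

$$
\xi^*=\mathrm E_3(\xi\mid\lambda=1),\qquad h(t)=\frac{1+Ft(2-t)}{1+F}.
$$

**Lemma 2.** *We have*

$$
\alpha+\beta=\gamma(F\lambda_3+G\xi_3)+\rho_3+f_3G\xi^*, \tag{15}
$$

*and*

$$
\begin{aligned}
U_1/2={}&2(a+1)\lambda_1-(2-\kappa)\gamma F\lambda_1^2-2\rho_1h(\lambda_1),\\
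U_3/2={}&2(a+1)\lambda_3+2(b+1)\xi_3-(2-\kappa)\gamma(F\lambda_3^2+G\xi_3^2)\\
&-2\rho_3h(\lambda_3)-2f_3G\xi_3(2\xi^*-\xi_3).
\end{aligned}
$$

*Proof.* Under $P_3$, the variable $C(1+\lambda F+\xi G)$ is independent of $(\lambda,\xi)$ and has mean $\alpha+\beta+\gamma+1$. Differentiating (10) therefore gives $\partial_F\lambda_3=-\mathrm{Cov}_3(\lambda,\lambda C)$ and $\mathcal D\lambda_3=\mathrm{Cov}_3(\lambda,C)$, and similarly for $\xi_3$. So the second line of (14) equals

$$
4\,\mathrm E_3[C\{F(\lambda-\lambda_3)^2+G(\xi-\xi_3)^2\}]. \tag{16}
$$

Apply the divergence theorem on the triangle to (10) multiplied by the vector field $(s\lambda,s\xi)$. Here $s$ is one of $1,\lambda,\xi$, and $j$ denotes its degree. The field is tangent to the sides $\xi=0$ and $\xi=\lambda$, so

$$
\mathrm E_3\{sC(\lambda F+\xi G)\}=(\alpha+\beta+j)\,\mathrm E_3s-f_3\,\mathrm E_3(s\mid\lambda=1). \tag{17}
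$$

Together with the independence above, this yields

$$
\mathrm E_3C=\gamma+1+f_3,\qquad\mathrm E_3(\lambda C)=\gamma\lambda_3+f_3,\qquad\mathrm E_3(\xi C)=\gamma\xi_3+f_3\xi^*.
$$

Inserting these in (17) with $s=1$ gives (15). The field $(\lambda^2,\xi^2)$ is tangent to the same sides, and it gives

$$
\mathrm E_3\{C(F\lambda^2+G\xi^2)\}=(\alpha+1)\lambda_3+(\beta+1)\xi_3-f_3.
$$

Expanding (16) and using $n+2=2\kappa\gamma$ gives $U_3$. The same calculation on the interval $0<\lambda<1$ gives $U_1$. $\square$

By Lemma 1(i), (15) and $\xi_3\le\lambda_3\le1$, both $(1+F)U_1$ and $(1+F)U_3$ are bounded. This allows us to compute risks at infinity. Take $\sigma=1$ and $\mu=s\mu^0$, where $\mu^0$ does not satisfy $\mathcal H_0$. As $s\to\infty$, we have $SF/s^2\to T_0>0$ and $G/F\to t$ in probability, and any $t>0$ can be obtained by choosing $\mu^0$. Since $1/(1+F)\le(1+S)/(1+SF)$, the variable $s^2/(1+F)$ is bounded in $L^2$. Consequently, if $(1+F)U$ is bounded and $FU\to L$ as $F\to\infty$ and $G/F\to t$, then

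$$
s^2\,\mathrm E\,U\to nL/T_0. \tag{18}
$$

### 5.2. Proof of Proposition 1

Let $\tilde\lambda_1$, $\tilde\gamma$ and $\tilde R_1$ refer to HB1 with $c$ replaced by $\tilde c=b+c'$. Fix $\theta$ and $\sigma$, and let $\|\zeta\|\to\infty$. By (11), $\lambda_2\to\tilde\lambda_1$ and $\xi_2\to0$ in probability. Also $\|\xi_2y\|^2\le\xi_2\beta S/\tilde\gamma$. Dominated convergence gives

$$
R_2\to\tilde R_1. \tag{19}
$$

Thus $R_2\le R_1$ implies $\tilde R_1\le R_1$.

If $\tilde c<c$, then $\tilde\lambda_1<\lambda_1<1$ by (5), and so $\tilde R_1>R_1$ at $\theta=0$.

If $\tilde c>c$, use Lemmas 1 and 2 to get

$$
\lim_{F\to\infty}FU_1=(n+2)(\alpha/\gamma)^2-2(d-2)\alpha/\gamma.
$$

Our assumptions give $\alpha/\gamma\ge(d-2)/(n+2)$, so this limit increases strictly when $c$ is replaced by $\tilde c$. By (18), $\tilde R_1>R_1$ for large $\|\theta\|$. $\square$

### 5.3. Proof of Theorem 1

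By scale equivariance we take $\sigma=1$. Put $V=\|y\|^2/2$ and $Y=x^\top\{(1-\lambda_1)x-\theta\}$. Then $R_2-R_1=\mathcal L-\mathcal G$, where

$$
\mathcal L=\mathrm E(2\Delta Y+\Delta^2\|x\|^2),\qquad\mathcal G=p-\mathrm E\|(1-\xi_2)y-\zeta\|^2.
$$

We consider arbitrary sequences $(n,d,\theta,\zeta)$ with $n\to\infty$. The letter $K$ denotes constants depending only on $p,a,b,c$.

*Step 1: the gain.* We show that

$$
\mathcal G\to\mathrm E_{\zeta_0}g(V)\ \text{ if }\zeta\to\zeta_0,\qquad
\liminf\|\zeta\|^2\mathcal G>0\ \text{ if }\|\zeta\|\to\infty. \tag{20}
$$

By Lemma 1(ii),

$$
f_1\le\sqrt\gamma+(\alpha S-\gamma\|x\|^2)_+/(S+\|x\|^2).
$$

The last term is stochastically largest at $\theta=0$. There it is $O_P\{(d\sqrt n+n\sqrt d)/(n+d)\}=O_P(\sqrt n)$. Under $P_1$, the variable $C$ is stochastically larger than a gamma variable with shape $\gamma+1$, and its mean is larger by $f_1$. Hence

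$$
\mathrm E_1|C-\gamma-1|\le\sqrt{\gamma+1}+f_1=O_P(\sqrt n).
$$

The likelihood ratio of $C$ under $P_2$ with respect to $P_1$ is $W(GC)/\mathrm E_1W(GC)$. We have $\gamma G/V\to1$, and $V$ is bounded away from zero in probability. It follows that $P_2(|C/\gamma-1|>\varepsilon)\to0$ in probability for each $\varepsilon>0$.

By (10) and (13), $\xi_2=\mathrm E_2\,\xi_\infty(GC)$. If $\zeta\to\zeta_0$, then $\xi_2-\xi_\infty(V)\to0$ in probability. So $\mathcal G$ tends to the risk reduction of the known-variance estimator $\{1-\xi_\infty(V)\}y$, which is of the type introduced in [15]. Stein's identity and the relation $\ell'=-\ell(1-\xi_\infty)$ show that this reduction is $\mathrm E_{\zeta_0}g(V)$.

Next apply (14) with $\hat\lambda=0$. The monotonicity of $G\xi_2$ and the bound $G\xi_2\le\beta/\gamma$ give

$$
\mathcal G\ge2(p-2-\kappa\beta)\,\mathrm E\,\xi_2.
$$

The function $\xi_\infty$ is decreasing, so $\xi_2\ge P_2(C\le2\gamma)\,\xi_\infty(2\gamma G)$. Since $v\xi_\infty(v)\to\beta$ as $v\to\infty$ and $\kappa\to1$, the second part of (20) follows.

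*Step 2: a uniform bound on the cost.* By Lemma 1(i),

$$
\lambda_1Y=\lambda_1\{x^\top(x-\theta)-d\}+\lambda_1(d-\alpha S/\gamma)+\lambda_1\rho_1S/\gamma. \tag{21}
$$

We bound the three terms in $L^2$, uniformly in $\theta$.

With $\epsilon=x-\theta$, the first term is $\lambda_1(\theta^\top\epsilon+\|\epsilon\|^2-d)$. Since $\lambda_1^2\|x\|^2\le\alpha S/\gamma$, we have $\lambda_1\|\theta\|\le(\alpha S/\gamma)^{1/2}+\|\epsilon\|$. For $\theta\ne0$ the variable $\theta^\top\epsilon/\|\theta\|$ is standard normal, so Hölder's inequality bounds the first term by $K\sqrt d$.

The second term has norm at most $K(1+d/\sqrt n)$.

By Lemma 1(ii) and $F\lambda_1\le\alpha/\gamma$, the third term is at most

$$
(\alpha S/\gamma-\|x\|^2)_++\{\alpha(1+\alpha/\gamma)\}^{1/2}S/\gamma.
$$

Comparison with $\theta=0$ bounds its norm by $K(\sqrt d+d/\sqrt n)$. Thus

$$
\|\lambda_1Y\|_{L^2}\le K(\sqrt d+d/\sqrt n). \tag{22}
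$$

Since $\ell(v)\le K(1+v)^{-2}$, for large $n$ we have

$$
\bar\ell(G)\le K\min\{1,(\gamma G)^{-2}\}\le K(1+S/\gamma)^2(1+\|y\|^2)^{-2}.
$$

Hence $\|\bar\ell(G)\|_{L^4}\le K(1+\|\zeta\|)^{-4}$. Lemma 1(iii) gives $\Delta^2\|x\|^2\le\bar\ell(G)^2\alpha S/\gamma^3$ and $|\Delta Y|\le\bar\ell(G)|\lambda_1Y|/\gamma$. We conclude that

$$
\mathrm E(\Delta^2\|x\|^2)\le Kd/n^2,\qquad|\mathcal L|\le K(\sqrt d/n+\tau)(1+\|\zeta\|)^{-4}. \tag{23}
$$

*Step 3: the exact limit of the cost.* Suppose that $d/n\to\infty$ and $\zeta\to\zeta_0$. Passing to a subsequence, assume that

$$
\sqrt\gamma\,\|\theta\|^2/d\to u\in[0,\infty],\qquad d/(d+\|\theta\|^2)\to\lambda_*.
$$

Note that $\lambda_*=1$ if $u<\infty$. Put $r=\varphi/\Phi$, with $r(\infty)=r'(\infty)=0$, and $z_n(t)=\sqrt\gamma\log(\gamma t/\alpha)$.

The variable $z_n(A/C)$ converges in law to $\mathcal N(0,1)$. Its density is log-concave, so it converges locally uniformly. Using $\rho_1(t)=t(1+t)q(t)/H(t)$, we get

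$$
\sqrt\gamma\,\rho_1(t)/\alpha\to r(z)\qquad\text{whenever }z_n(t)\to z\in(-\infty,\infty]. \tag{24}
$$

The case $z=\infty$ follows from the monotonicity of $\rho_1$.

Now take nonrandom $F$ and $G$ with $z_n(F)\to z\in(-\infty,\infty]$ and $\gamma G\to v\in(0,\infty)$. The second event in (11) has probability tending to $\Phi(z)W(v)>0$. Under $P_2$, therefore, $GC\to v$ in probability, and $z_n(\lambda F)$ converges to a standard normal variable conditioned to lie below $z$. Also

$$
\lambda/\lambda_1=\{\gamma A/(\alpha C)\}/(1-\rho_1/\alpha)\to1\quad\text{in }L^1(P_2).
$$

For finite $z$,

$$
\int_{-\infty}^z\frac{r(z)}{r(t)}\frac{\varphi(t)}{\Phi(z)}\,dt=r(z)\{z+r(z)\}=-r'(z).
$$

For $z=\infty$, the ratio $\rho_1(F)/\rho_1(\lambda F)$ tends to zero in probability. In both cases (12) and (24) give

$$
\gamma\Delta/\lambda_1\to\ell(v)\{1+r'(z)\}. \tag{25}
$$

We return to the sampling distribution. The variable $\sqrt\gamma(1-S/n)$ converges in law to a standard normal $N$, independent of $V$. Since $\|x\|^2/(d+\|\theta\|^2)=1+O_P(d^{-1/2})$, we have jointly $z_n(F)\to Z=u+N$. By Lemma 1(i) and (24), $\lambda_1\to\lambda_*$ in probability. The first term of (21) is $o_P(d/\sqrt\gamma)$, and so

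$$
\sqrt\gamma\,\lambda_1Y/d\to\lambda_*\{N+r(Z)\}
$$

in law, jointly with the preceding limits. This sequence is bounded in $L^2$ by (22), and $\gamma\Delta/\lambda_1\le\beta$. By (23), (25) and uniform integrability,

$$
\frac{\gamma^{3/2}}d\,\mathcal L\to m(u)\,\mathrm E_{\zeta_0}\ell(V),\qquad
m(u)=2\,\mathrm E[\{1+r'(Z)\}\{N+r(Z)\}], \tag{26}
$$

where $m(\infty)=0$.

For finite $u$, put $\bar r(u)=\mathrm E\,r(u+N)$. Stein's identity and $r'(z)=-r(z)\{z+r(z)\}$ give

$$
\mathrm E\{N+r(Z)\}^2=1-u\bar r(u).
$$

This is the known risk of the estimator of a nonnegative normal mean due to Katz [9]. Differentiating in $u$ and adding $2\bar r(u)$ yields $m(u)=\bar r(u)-u\bar r'(u)$. The function $r$ is convex [14], hence so is $\bar r$. Therefore

$$
m(u)\le\bar r(0)=m(0)=m_0. \tag{27}
$$

*Step 4: comparison.* We have

$$
g/\ell=4-2\xi_\infty+2(p-2-\beta)\,\xi_\infty/\ell,
$$

which is positive and, by (13), increasing. The law of $V$ has monotone likelihood ratio in $\|\zeta_0\|$, and this remains true after reweighting by $\ell$. Consequently,

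$$
\frac{\mathrm E_{\zeta_0}g(V)}{\mathrm E_{\zeta_0}\ell(V)}\ge2^{3/2}m_0\tau_*,\qquad
0<\mathrm E_{\zeta_0}\ell(V)\le\mathrm E\,\ell(V_0)=\frac{g_0}{2^{3/2}m_0\tau_*}. \tag{28}
$$

Every sequence has a subsequence along which $\tau$ converges in $[0,\infty]$ and either $\zeta\to\zeta_0$ or $\|\zeta\|\to\infty$.

Suppose that $\zeta\to\zeta_0$. If $\tau\to0$, then $\mathcal L\to0$ by (23). Otherwise $d/n\to\infty$ and Step 3 applies. In both cases (20) and (26)–(28) give

$$
R_2-R_1\le2^{3/2}m_0(\tau-\tau_*)\,\mathrm E_{\zeta_0}\ell(V)+o(1+\tau). \tag{29}
$$

At $\mu=0$ they give

$$
R_2-R_1=g_0(\tau/\tau_*-1)+o(1+\tau). \tag{30}
$$

Suppose that $\|\zeta\|\to\infty$. Then (20) and (23) give $R_2-R_1\le o(1+\tau)$. If $\tau$ is bounded, they also give $R_2-R_1<0$ eventually, because the cost is $O(\|\zeta\|^{-4})$ and the gain is at least of order $\|\zeta\|^{-2}$.

Thus no sequence with $\tau\le\tau_*-\varepsilon$ can have $R_2\ge R_1$ infinitely often. Together with (30), this proves (i). The upper bound in (ii) follows from the same two cases and (28). The lower bound follows from (30), since (19) shows that the supremum is nonnegative. $\square$

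### 5.4. Proof of Theorem 2

The generalized Bayes estimator of $\theta$ is $(1-\lambda_w)x$, where

$$
\lambda_w=\frac{\mathrm E_1\{\lambda\,w(y,2C/S)\}}{\mathrm E_1\,w(y,2C/S)}\in(0,1).
$$

Fix $\omega>0$, a true precision $\eta>\omega$ and $\zeta\in\mathbb R^p$. Choose $\theta$ with $\|\theta\|^2=d(1/\omega-1/\eta)$. As $d\to\infty$, we have $\|x\|^2/d\to1/\omega$, and both $x^\top(x-\theta)/d$ and $\|x-\theta\|^2/d$ tend to $1/\eta$, all in $L^1$. Since $A/F\to\omega S/2$, (9), (11) and dominated convergence show that $\lambda_w$ tends in probability to

$$
\Lambda_w=\frac{\omega\int_\omega^\infty t^{\gamma-1}e^{-tS/2}w(y,t)\,dt}{\int_\omega^\infty t^{\gamma}e^{-tS/2}w(y,t)\,dt}.
$$

The risk for $\theta$, divided by $d$, therefore tends to $1-\omega/\eta+D_w(\eta,\zeta)$, where

$$
D_w(\eta,\zeta)=(\eta/\omega)\,\mathrm E(\Lambda_w-\omega/\eta)^2.
$$

Write $\Lambda_1$ and $D_1$ for the case $w=1$. At most $p$ can be gained in estimating $\zeta$. It is thus enough to find $\omega,\eta,\zeta$ with $D_w>D_1$.

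Let $\pi_\omega$ be the measure under which $\eta$ has density $\eta^{-a-c-1}$ on $(\omega,\infty)$ and

$$
\zeta\mid\eta\sim\mathcal N_p\{0,(1/\omega-1/\eta)I\}.
$$

Since $\Lambda_1\le\omega S/(2\gamma)$, we have $D_1=O(1/\eta)$. This is $\pi_\omega$-integrable because $a+c>-1$. Under $\pi_\omega$, the conditional law of $y$ given $\eta$ is $\mathcal N_p(0,I/\omega)$, which is free of $\eta$. Hence $\Lambda_1$ is the $\eta$-weighted posterior mean of $\omega/\eta$ given $(y,S)$, and

$$
\int(D_w-D_1)\,d\pi_\omega=\int(\eta/\omega)\,\mathrm E(\Lambda_w-\Lambda_1)^2\,d\pi_\omega.
$$

The theorem follows unless $\Lambda_w=\Lambda_1$ almost everywhere for every $\omega$.

Suppose that this is the case. We have

$$
\omega/\Lambda_w=-2\,\partial_S\log\int_\omega^\infty t^{\gamma-1}e^{-tS/2}w(y,t)\,dt .
$$

By uniqueness of Laplace transforms, for almost every $y$ the function $w(y,\cdot)$ is almost everywhere constant on $(\omega,\infty)$. Let $\omega\to0$ along a sequence. Since $w$ is continuous in $y$, there is a function $w_0$ such that $w(\cdot,t)=w_0$ for almost every $t$.

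For each $t$, the function $\log w(y,t)+t\|y\|^2/2$ is the logarithm of a Laplace transform in $y$, and so is convex. Letting $t\to0$ shows that $\log w_0$ is convex. It is bounded above by (9), so it is constant. This contradicts the hypothesis. $\square$

### 5.5. Proof of Theorem 3

We have $\kappa\ge1$ because $a+c\ge-1$. We also have $\kappa\le(d-2)/\alpha\le2$, by (7a) and $a\ge-1$.

Put $v=\xi/(1+\lambda F)$. Under $P_3$, the density of $(\lambda,v)$ is proportional to (5) multiplied by

$$
v^{\beta-1}(1+vG)^{-\alpha-\beta-\gamma-1}\,\mathbf 1\{0<v<\lambda/(1+\lambda F)\}.
$$

Hence the likelihood ratio of $\lambda$ under $P_3$ with respect to $P_1$ is increasing, and is at most its value $f_3/f_1$ at $\lambda=1$. Also $\mathrm E_3(\xi\mid\lambda)=(1+\lambda F)\,\mathrm E_3(v\mid\lambda)$ is increasing. It follows that

$$
\lambda_1\le\lambda_3,\qquad\rho_1\le\rho_3,\qquad\rho_1/\lambda_1\le\rho_3/\lambda_3,\qquad\xi_3\le\min(\xi^*,\lambda_3). \tag{31}
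$$

Put $\delta=\lambda_3-\lambda_1\ge0$. Lemma 2 gives

$$
(U_3-U_1)/2=-(d-2-\kappa\alpha)\delta-(p-2-\kappa\beta)\xi_3+(2-\kappa)I-2J, \tag{32}
$$

where

$$
\begin{aligned}
I&=\alpha\delta+\beta\xi_3-\gamma(F\lambda_3^2+G\xi_3^2-F\lambda_1^2),\\
J&=\rho_3h(\lambda_3)-\rho_1h(\lambda_1)+f_3G\xi_3(2\xi^*-\xi_3).
\end{aligned}
$$

*Proof of (i).* Let $J_0=f_3G\xi_3\xi^*$, which is positive almost surely. On $[0,1]$, the function $h$ is nondecreasing and $h(t)\ge t$. By (31),

$$
J\ge\rho_3h(\lambda_3)-\rho_1h(\lambda_1)+J_0\ge J_0.
$$

Subtracting the first identity of Lemma 1(i) from (15) gives

$$
\beta-\gamma G\xi_3=\gamma F\delta+\rho_3-\rho_1+f_3G\xi^*.
$$

Using this and $\xi_3\le\lambda_3$, we obtain

$$
I=\rho_1\delta-\gamma F\delta\lambda_3+\xi_3(\gamma F\delta+\rho_3-\rho_1)+J_0\le\rho_3\lambda_3-\rho_1\lambda_1+J_0. \tag{33}
$$

The function $h_*(t)=t\{2h(t)-t\}$ is nonnegative and nondecreasing on $[0,1]$, since $h_*'(t)=2\{h(t)-t\}+2th'(t)$. By (31) and (33),

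$$
2J-I\ge\frac{\rho_3}{\lambda_3}h_*(\lambda_3)-\frac{\rho_1}{\lambda_1}h_*(\lambda_1)+J_0\ge J_0.
$$

Because $1\le\kappa\le2$,

$$
(2-\kappa)I-2J=-(2-\kappa)(2J-I)-2(\kappa-1)J\le-\kappa J_0<0.
$$

Taking expectations in (32) proves the stated inequality. Minimaxity follows because HB1 is minimax under (7a), by Theorem 2 of IKG.

*Proof of (ii).* Let $F\to\infty$ and $G/F\to t\in(0,\infty)$. Put $j(t)=\beta-\mathrm E(B\mid B<tA)$. As $t\to\infty$,

$$
0\le j(t)\le\mathrm E(B\,\mathbf 1\{A\le B/t\})=O(t^{-\alpha}).
$$

Since $A+B$ is independent of $B/A$, (11) gives $\gamma F\lambda_3\to\alpha+j(t)$ and $\gamma G\xi_3\to\beta-j(t)$. By (15), $\rho_3\to0$. Hence

$$
0\le FJ_0\le FJ\le\rho_3(1+2F\lambda_3+2G\xi_3)\to0.
$$

The equality in (33) now gives

$$
\gamma FI\to-j(t)\{\alpha+j(t)\}+j(t)\{\beta-j(t)\}/t.
$$

By (32), the limit of $\gamma F(U_3-U_1)/2$ is

$$
\beta(\kappa\beta-p+2)/t+O(t^{-\alpha}).
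$$

If $\alpha>1$ and $\kappa\beta>p-2$, this is positive for large $t$. Then (18) gives a parameter value with $R_3>R_1$. $\square$

### 5.6. Proof of Theorem 4

We use Blyth's method [3], with a cutoff in the prior as in [5, 10] and a symmetrization inequality in the manner of Eaton [7]. Under the assumptions, the hyperprior is $d\eta/\eta$ times a finite measure for $(\lambda,\xi)$, which we normalize. Multiply it by $\chi_j(\eta)^2$, where $\chi_j(\eta)=(1-|\log\eta|/j)_+$, to obtain a finite prior $\pi_j$. The Bayes estimator for $\pi_j$ is (4) with

$$
\hat\lambda=\mathrm E_3(\lambda\chi_j^2)/\mathrm E_3\chi_j^2,\qquad\hat\xi=\mathrm E_3(\xi\chi_j^2)/\mathrm E_3\chi_j^2.
$$

Let $\mathfrak m$ be the marginal measure of the data under the prior of HB3 weighted by $\eta$. The risk $R_3$ is bounded, and its integral under $\pi_j$ exceeds the Bayes risk by

$$
\mathcal R_j=\int\frac{F\,\mathrm{Cov}_3(\lambda,\chi_j^2)^2+G\,\mathrm{Cov}_3(\xi,\chi_j^2)^2}{\mathrm E_3\chi_j^2}\,S\,d\mathfrak m .
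$$

Let a tilde denote an independent draw from $P_3$. We have

$$
2\,\mathrm{Cov}_3(\lambda,\chi_j^2)=\mathrm E_3\{(\lambda-\tilde\lambda)(\chi_j-\tilde\chi_j)(\chi_j+\tilde\chi_j)\},
$$

and similarly for $\xi$. The Cauchy–Schwarz inequality and $(\lambda-\tilde\lambda)^2\le\lambda+\tilde\lambda$ then give

$$
\mathcal R_j\le2\int\mathrm E_3\big[(F\lambda+G\xi)\{\chi_j(2C/S)-\chi_j(2\tilde C/S)\}^2\big]\,S\,d\mathfrak m .
$$

Under the prior, the conditional law of $(F,G,\eta S)$ given $\eta$ is free of $\eta$. So the image of $S\,d\mathfrak m$ under $(F,G,S)$ is the product of $dS/S$ and a measure of total mass $n$ for $(F,G)$. The law of $(\lambda,\xi,C)$ under $P_3$ depends only on $(F,G)$. Moreover,

$$
\int_0^\infty\{\chi_j(2C/S)-\chi_j(2\tilde C/S)\}^2\,\frac{dS}S\le\frac2j\log^2(C/\tilde C).
$$

Therefore

$$
\mathcal R_j\le\frac{4n}j\,\sup_{F,G}\mathrm E_3\{(F\lambda+G\xi)\log^2(C/\tilde C)\}. \tag{34}
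$$

To bound the supremum, put $A_*=(1+F)\lambda C$ and $B_*=(1+F+G)\xi C$. On the triangle,

$$
\max(A_*,B_*,C)\le C(1+\lambda F+\xi G)\le A_*+B_*+C,
$$

and the support of $(A_*,B_*,C)$ contains $\{0<B_*<A_*<C\}$. By (10), the density of $(A_*,B_*,C)$ is therefore at most a constant, free of $F$ and $G$, times

$$
A_*^{\alpha-1}B_*^{\beta-1}C^\gamma e^{-(A_*+B_*+C)/3}.
$$

Since $F\lambda+G\xi\le(A_*+B_*)/C$ and $\gamma>0$, the supremum in (34) is finite. Thus $\mathcal R_j\to0$.

Finally, write $\hat\mu$ for HB3, and suppose that an estimator $\check\mu$ has risk at most $R_3$ everywhere. The estimator $(\check\mu+\hat\mu)/2$ has risk at most $R_3-\frac14\eta\,\mathrm E\sum_i\|\check\mu_i-\hat\mu_i\|_{Q_i}^2$. Since $\pi_j\ge\pi_1$,

$$
\frac14\int\eta\,\mathrm E\sum_i\|\check\mu_i-\hat\mu_i\|^2_{Q_i}\,d\pi_1\le\mathcal R_j\to0.
$$

Hence $\check\mu=\hat\mu$ almost everywhere, and HB3 is admissible. The last assertion follows from Theorem 3. $\square$
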